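# Plug-in losses through a single inequality: A shorter proof of the large-sample theorem for generative distribution embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative distribution embeddings are computed from finite sets of samples but are meant to represent whole distributions. The main theorem of Fishman, Gowri, Yin, Gootenberg and Abudayyeh connects the two: the plug-in loss is consistent and asymptotically normal, its bias is small, and a well-specified model recovers the data law. We give a shorter proof, in which the limit theorems for the loss come from one deterministic inequality on the latent space and recovery comes from a norm comparison. The proof needs no functional delta method and no weak convergence of random measures. It removes two hypotheses and gives recovery in total variation at rate $m^{-1/2}$. We also settle two side clauses. A growth criterion stated without proof is true. The bias expansion is false if its Hessian bound is only local, and we give the necessary and sufficient condition for it.

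## 1 Introduction

Learning a representation of a distribution requires some assurance that a finite sample can stand in for it. In a generative distribution embedding (GDE) [1], an encoder $\phi$ maps an empirical measure $P_m$ to a latent vector, and a generator $\mathcal G$ maps that vector back to a distribution. The assurance is the main result of that paper, Theorem 2 (App. D.2), which describes the resulting loss as $m\to\infty$.

The original proof gives a separate argument for each conclusion. It uses continuous mapping for consistency and a Taylor expansion for the bias. For normality it proves a limit theorem in a space of signed measures and applies the functional delta method. For recovery it repeats that expansion and then compares two topologies.

We observe that these arguments can be merged. Once the loss is set to zero outside a small latent ball, its linearization error obeys a bound on all of $\mathbb R^d$, which we can integrate using only a second moment. This gives the distributional limit and the bias together.

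Sec. 2 explains the idea. The complete statement and proof are in App. A.1, and App. A.2 treats the two side clauses that the original proof does not establish.

## 2 Setting and methods

### 2.1 A motivating example

Suppose the samples are coin flips with bias $\mu$ and the encoder returns the fraction of heads. The expected plug-in loss is then the $m$-th Bernstein polynomial of the latent loss $\ell$, evaluated at $\mu$. The familiar proof that Bernstein polynomials converge [3, 4, 5] bounds $|\ell(\mu+h)-\ell(\mu)|$ by $\varepsilon+K_\varepsilon h^2$ for every $h$ and takes expectations. It uses nothing about the encoder except its mean squared error. We apply the same device one order higher.

### 2.2 Linearizing the truncated loss

In general, write
$$\mu=\phi(P),\qquad \Delta_m=\phi(P_m)-\mu,\qquad \ell(\theta)=\mathcal L(P,\mathcal G(\theta)),$$
where $\mathcal L$ is a discrepancy between distributions. Let $\rho(h)$ be the error made by linearizing the truncated loss at $\mu$. Our inequality is
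$$|\rho(h)|\le\varepsilon\|h\|+K_\varepsilon\|h\|^2\qquad\text{for all }h\in\mathbb R^d,\ \varepsilon>0.$$
Substituting $h=\Delta_m$ gives the first part of the following result.

> **Proposition 1 (Informal statement of Theorem 1).** The error of the plug-in loss is the sum of a linear function of $\Delta_m$, a remainder that is $o(m^{-1/2})$ in $L^1$, and a nonnegative tail term that is zero with probability $1-O(1/m)$. The linear term determines the Gaussian limit, and the tail term decides whether expectations converge. If the population loss is zero, the generated law converges to $P$.

| Conclusion | Proof in [1] | Proof here |
|---|---|---|
| Loss CLT | Limit theorem for measures, functional delta method | The inequality, Slutsky's lemma |
| Mean consistency | Separate argument, local Lipschitz condition assumed | The same inequality, no Lipschitz condition |
| Bias | Local Taylor expansion, tail not controlled | The same inequality with $\varepsilon=0$ |
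| Recovery | Delta method again, weak-continuity assumption, comparison of topologies | Cauchy–Schwarz, no weak-continuity assumption |

## 3 Related work

The theorem and its assumptions are due to Fishman et al. [1], whose proof is the only earlier one we know. Their treatment of mean consistency already splits an expectation at a neighborhood of $\mu$. A follow-up [2] gives a related CLT for transport losses under empirical-process assumptions, and obtains its encoder CLT from the functional delta method [6].

Our tools are classical. The global quadratic majorant comes from the Bernstein–Korovkin method [3, 4, 5]. Our first step is the Hadamard chain rule on a finite-dimensional domain, and our normality argument is a form of the ordinary delta method [7, Chs. 3 and 20]. We prove what we need of both. It is well known that delta-method expansions of moments require control far from the limit point; see Cramér [8] and Oehlert [9]. Lemma 1 uses the exponential tightness argument from the proof of Sanov's theorem [10, Sec. 6.2].

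Our contribution is the reduction of the GDE theorem to this one estimate, together with the resolution of its two side clauses.

## 4 Discussion

The plug-in loss depends on the sample only through a vector in $\mathbb R^d$. The infinite-dimensional assumptions can therefore be used deterministically, before any probabilistic limit is taken.

**Limitations.** The bias clause of [1] cannot be proved if its Hessian bound is read locally, because it is then false (Example 1). We prove it under the global reading and characterize exactly when it holds under the local one. As in the formal theorem of [1], the first argument of the discrepancy is the true law $P$. We do not treat the further error from estimating that argument.

**Extensions.** Apart from the growth criterion with exponent above two, independence is used only to obtain the encoder CLT and the moment bounds (1) below. The other conclusions therefore hold for dependent samples that have these properties.

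## A Theory

Throughout, $\mathcal X$ is a Polish metric space, $\mathcal P(\mathcal X)$ is its set of Borel laws, and $\mathcal M_0$ is the space of finite signed measures of total mass zero. All maps are assumed measurable. We use the norms
$$\|\nu\|_{\rm BL}=\sup\Big\{\Big|\int f\,d\nu\Big|:\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}\ \le\ \|\nu\|_{\rm TV}=|\nu|(\mathcal X).$$
For any law $R$, we write $R_m$ for the empirical measure of $m$ independent draws from $R$.

### A.1 A Short Large-$m$ Analysis

**Motivation.** We prove the theorem from the multivariate CLT, Slutsky's lemma and elementary inequalities.

**Setting.** A map $F$ is *Hadamard differentiable* at $x$ along a normed space $\mathbb D$ if there is a continuous linear map $DF$ such that
$$\frac{F(x+t_nv_n)-F(x)}{t_n}\to DF[v]$$
whenever $t_n\downarrow0$, $v_n\to v$ in $\mathbb D$, and $x+t_nv_n$ is in the domain of $F$. The four assumptions are those of [1].

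**Assumption 1 (Data).** The observations are i.i.d. from a fixed law $P$.

**Assumption 2 (Encoder).** There is a map $\phi:\mathcal P(\mathcal X)\to\mathbb R^d$ with the following properties at every law $R$.

- (i) The embedding of a sample is $\phi(R_m)$.
- (ii) $\phi$ is Hadamard differentiable at $R$ along $(\mathcal M_0,\|\cdot\|_{\rm BL})$, with centered influence function $\psi_R\in L^2(R)$.
- (iii) For i.i.d. $X_i\sim R$,
$$\sqrt m\,\{\phi(R_m)-\phi(R)\}=\frac1{\sqrt m}\sum_{i=1}^m\psi_R(X_i)+r_m,\qquad r_m\in L^2,\quad \mathbb E\|r_m\|^2\to0.$$

Put $\mu=\phi(P)$ and $Q_0=\mathcal G(\mu)$. Let $\mathbb D_0$ consist of the $\nu\in\mathcal M_0$ with $\nu\ll Q_0$ and $\|\nu\|_{\mathbb D_0}:=\|d\nu/dQ_0\|_{L^2(Q_0)}<\infty$.

**Assumption 3 (Generator).** For $\mathcal G:\mathbb R^d\to\mathcal P(\mathcal X)$ there is a bounded linear map $A:\mathbb R^d\to\mathbb D_0$ such that, as $h\to0$,
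$$\mathcal G(\mu+h)-Q_0-Ah=o(\|h\|)$$
in both $\|\cdot\|_{\mathbb D_0}$ and $\|\cdot\|_{\rm BL}$.

**Assumption 4 (Divergence).** The map $\mathcal L:\mathcal P(\mathcal X)^2\to[0,\infty)$ satisfies the following for each $R$.

- (i) $\mathcal L(R,\cdot)$ is Hadamard differentiable at $Q_0$ along $\mathbb D_0$.
- (ii) $\mathcal L(R,Q)=0$ implies $Q=R$.
- (iii) $\mathcal L(R,Q_n)\to0$ implies $Q_n\Rightarrow R$.

Let $B$ be the derivative in (i) for $R=P$, and define $g\in\mathbb R^d$ by $g\cdot h=BAh$. Write
$$\Delta_m=\phi(P_m)-\mu,\qquad \Sigma_\phi=\operatorname{Var}_P\psi_P,$$
$$\ell(\theta)=\mathcal L(P,\mathcal G(\theta)),\qquad \widehat\ell_m=\ell(\mu+\Delta_m),\qquad \ell^*=\ell(\mu).$$
Taking moments in Assumption 2(iii) gives, for some $M<\infty$,
$$\mathbb E\|\Delta_m\|^2\le M/m\ \text{ for all }m,\qquad \mathbb E\Delta_m=o(m^{-1/2}).\tag{1}$$

Finally, fix any $\delta>0$ such that $\ell$ is bounded on the closed $\delta$-ball about $\mu$. Step 1 below shows that one exists. The *tail term* and its mean are
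$$T_m=\widehat\ell_m\,\mathbf 1\{\|\Delta_m\|>\delta\},\qquad \tau_m=\mathbb ET_m\in[0,\infty].$$

**Main Result.**

**Theorem 1.** *Under Assumptions 1–4 the following hold. Assumption 4(iii) may be omitted.*

**(a) Encoder CLT.** $\sqrt m\,\Delta_m\Rightarrow\mathcal N(0,\Sigma_\phi)$.

**(b) Consistency and bias.**

1. *$\widehat\ell_m\to\ell^*$ in probability.*
2. *If $(\widehat\ell_m)$ is uniformly integrable, then $\mathbb E|\widehat\ell_m-\ell^*|\to0$, and so $\mathbb E\widehat\ell_m\to\ell^*$.*
3. *If $\ell(\theta)\le C(1+\|\theta\|^p)$ for some $p>1$ and all $\theta$, then $(\widehat\ell_m)$ is uniformly integrable and $\tau_m=O(1/m)$.*
4. *If $\ell$ is $C^2$ near $\mu$, then the expansion*
$$\mathbb E\widehat\ell_m-\ell^*=g\cdot\mathbb E\Delta_m+O(1/m)=o(m^{-1/2})\tag{2}$$
*holds if and only if $\tau_m=O(1/m)$. In that case $\mathbb E\Delta_m=O(1/m)$ implies that the bias is $O(1/m)$.*

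**(c) Loss CLT.** *$\ell$ is differentiable at $\mu$ with gradient $g$, and*
$$\sqrt m\,(\widehat\ell_m-\ell^*)\Rightarrow\mathcal N(0,g^\top\Sigma_\phi\,g).$$

**(d) Recovery.** *If $\ell^*=0$, that is, if $(\phi,\mathcal G)$ is a population minimizer in a well-specified model, then*
$$\mathbb E\,\|\mathcal G(\phi(P_m))-P\|_{\rm TV}^2=O(1/m).$$
*In particular, $\mathcal G(\phi(P_m))\Rightarrow P$ in probability.*

*Proof.* **Step 1: The inequality.** Any nonzero sequence $h_n\to0$ has a subsequence along which $t_n=\|h_n\|\downarrow0$ and $h_n/t_n\to u$ for some $u$. Along it, Assumption 3 gives $(\mathcal G(\mu+h_n)-Q_0)/t_n\to Au$ in $\mathbb D_0$. By Assumption 4(i),
$$\frac{\ell(\mu+h_n)-\ell^*-g\cdot h_n}{t_n}\to BAu-g\cdot u=0.$$
So $\ell$ is differentiable at $\mu$ with gradient $g$, and in particular is bounded near $\mu$.

Define
$$\rho(h)=\ell(\mu+h)\,\mathbf 1\{\|h\|\le\delta\}-\ell^*-g\cdot h.$$
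Then $\rho(h)=o(\|h\|)$ at $0$. Since $\rho$ is a bounded function plus a linear one, $\rho(h)/\|h\|^2$ is bounded outside each neighborhood of $0$. Hence for every $\varepsilon>0$ there is $K_\varepsilon$ with
$$|\rho(h)|\le\varepsilon\|h\|+K_\varepsilon\|h\|^2\qquad\text{for all }h\in\mathbb R^d.\tag{3}$$
If $\ell$ is $C^2$ near $\mu$, then $\rho(h)=O(\|h\|^2)$ at $0$, so (3) also holds with $\varepsilon=0$.

**Step 2: Substitution (a, b, c).** By the definition of $\rho$,
$$\widehat\ell_m-\ell^*=g\cdot\Delta_m+\rho(\Delta_m)+T_m.\tag{4}$$
By (1), (3) and Chebyshev's inequality,
$$\mathbb E|\rho(\Delta_m)|\le\varepsilon\sqrt{M/m}+K_\varepsilon M/m,\qquad \mathbb P(T_m\ne0)\le M/(\delta^2m).$$
Since $\varepsilon$ is arbitrary, the last two terms of (4) are $o_{\mathbb P}(m^{-1/2})$. Assumption 2(iii), the CLT and Slutsky's lemma now give (a) and (c), and (c) implies (b1).

The first two terms on the right of (4) tend to zero in $L^1$, so $\mathbb E|\widehat\ell_m-\ell^*|\le\tau_m+o(1)$. Under uniform integrability $\tau_m\to0$, because it integrates $\widehat\ell_m$ over an event of vanishing probability. This is (b2).

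If $\ell$ is $C^2$ near $\mu$, take expectations in (4) and use $\varepsilon=0$:
$$\mathbb E\widehat\ell_m-\ell^*=g\cdot\mathbb E\Delta_m+\tau_m+O(1/m).$$
With (1), this is (b4).

Under the growth bound, $T_m\le C'\|\Delta_m\|^{\max(p,2)}$. Thus $\tau_m\le C''/m$ for every $m$, by (1) if $p\le2$ and by Lemma 1 below if $p>2$. The variables $\widehat\ell_m$ are then integrable and converge in $L^1$, so they are uniformly integrable. This is (b3).

**Step 3: Recovery (d).** If $\ell^*=0$, Assumption 4(ii) gives $Q_0=P$. By Cauchy–Schwarz, $\|\cdot\|_{\rm TV}\le\|\cdot\|_{\mathbb D_0}$, so Assumption 3 gives
$$\|\mathcal G(\mu+h)-P\|_{\rm TV}\le K\|h\|$$
for small $h$. The left side never exceeds $2$, so the bound holds for all $h$ after enlarging $K$. Put $h=\Delta_m$, square, and apply (1). ∎

**Remark (Comparison with the original statement).** Parts (a), (b1) and (c) are the statements in [1]. Part (b2) drops its local Lipschitz hypothesis, and (b3) does not need its hypothesis $\sup_m\mathbb E\|\phi(P_m)\|^p<\infty$. Part (d) has a stronger conclusion. As in the original proof of (d), the assumptions are imposed on the minimizing pair.

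The original asserts (2) for $\ell$ that is $C^2$ near $\mu$ with bounded Hessian. If the Hessian is bounded on all of $\mathbb R^d$, then $\ell$ has quadratic growth, and (2) follows from (b3) and (b4). The same holds if the growth bound is meant to remain in force. With only a local bound, (2) can fail even under uniform integrability (Example 1), and (b4) is the exact correction.

### A.2 Tails: Higher Moments and Counter-examples

**Motivation.** The growth criterion (b3) is stated in [1] without proof. For $p>2$ it needs one, because a bounded $p$-th moment of the embedding only makes the loss bounded in $L^1$. The missing integrability comes from the fact that Assumption 2 holds at *every* law. No other part of Theorem 1 uses the following lemma.

**Setting.** We use two textbook facts [11, Ch. 11]: $\|\cdot\|_{\rm BL}$ metrizes weak convergence on $\mathcal P(\mathcal X)$, and a tight family of laws has compact closure (Prokhorov's theorem).

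**Lemma 1 (Higher moments).** *Under Assumptions 1 and 2, for each $p>2$ there is $C_p$ such that $\mathbb E\|\Delta_m\|^p\le C_p/m$ for all $m$.*

*Proof.* **Step 1: The encoder is continuous.** Suppose $R^{(n)}\Rightarrow R$ with $R^{(n)}\ne R$, and put $t_n=\|R^{(n)}-R\|_{\rm BL}^{1/2}$. Then $(R^{(n)}-R)/t_n\to0$ in $\|\cdot\|_{\rm BL}$. Assumption 2(ii), applied along subsequences with $t_n\downarrow0$, gives $\phi(R^{(n)})\to\phi(R)$. Hence $\phi$ is bounded on every tight family.

**Step 2: The encoder grows at most exponentially.** We claim that for some $K$, every empirical measure $S$ of $m$ points satisfies $\|\phi(S)-\mu\|\le K^m$.

Otherwise, for each $k\ge1$ choose an empirical measure $S_k$ of $m_k$ points with $\|\phi(S_k)-\mu\|>(e4^k)^{m_k}$. Put $R=\sum_k2^{-k}S_k$. Then
$$\mathbb P(R_{m_k}=S_k)\ge2^{-km_k}\,\frac{m_k!}{m_k^{m_k}}\ge(e2^k)^{-m_k}.$$
So $\mathbb E\|\phi(R_{m_k})-\mu\|\ge2^k$ for all $k$, contradicting Assumption 2(iii) at $R$.

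**Step 3: Large values are rare enough.** Choose increasing compact sets $\Gamma_j$ with $P(\Gamma_j^c)\le e^{-2j}$. Let $V(x)$ be the number of $j\ge1$ with $x\notin\Gamma_j$. Then $P(V\ge j)\le e^{-2j}$, so $b=\int e^V\,dP<\infty$. Choose $a>0$ with $K^pbe^{-a}\le1/2$.

The family $\mathcal T=\{R:\int V\,dR\le a\}$ is tight, because its members satisfy $R(\Gamma_j^c)\le a/j$. By Step 1, $\|\phi-\mu\|\le L$ on $\mathcal T$ for some $L$. Markov's inequality for $\exp\sum_iV(X_i)$ gives $\mathbb P(P_m\notin\mathcal T)\le(be^{-a})^m$. Therefore
$$\mathbb E\|\Delta_m\|^p\le L^{p-2}\,\mathbb E\|\Delta_m\|^2+K^{pm}(be^{-a})^m\le L^{p-2}M/m+2^{-m}.\qquad∎$$

**Counter-examples.** The next two examples are not part of the proof. They show that the remaining readings of the original statement are false. Both use the bounded differences inequality [12]: if changing any one of $m$ independent arguments changes $f$ by at most $c/m$, then $\mathbb P(f-\mathbb Ef\ge t)\le e^{-2mt^2/c^2}$.

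**Example 1 (A local Hessian bound does not control the bias).** Let $\mathcal X=\{0,1\}$, and identify each law with its mass at $1$. Take $P=1/2$ and $\phi(u)=u$, and let $\mathcal G(\theta)$ be $\theta$ clipped to $[0,1]$. Define
$$\mathcal L(u,v)=(u-v)^2w(v),\qquad w(0)=1,\qquad w(v)=1+v^{3/2}2^{1/v}\quad(v>0).$$
The encoder is linear, the generator is affine near $1/2$, and $w\ge1$ is smooth near $1/2$. So Assumptions 1–4 hold and $\ell$ is smooth near $\mu$. Also $\ell^*=0$ and $\mathbb E\Delta_m=0$.

Let $N$ be the number of ones in the sample, and take $m>16$. We split $\mathbb E\widehat\ell_m$ into three parts.

- The event $N=1$ contributes $m2^{-m}(\tfrac12-\tfrac1m)^2(1+m^{-3/2}2^m)\sim\tfrac14m^{-1/2}$.
- On $\{N\ge m/16\}$ we have $w(N/m)\le1+2^{16}$, so this event contributes $O(1/m)$.
- On the remaining event $\widehat\ell_m\le2^{m/2}$, and its probability is at most $e^{-49m/128}$. Since $49/128>\tfrac12\log2$, its contribution is exponentially small.

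Thus $\mathbb E\widehat\ell_m\sim\tfrac14m^{-1/2}$. The losses converge in $L^1$ and so are uniformly integrable, yet the bias is not $o(m^{-1/2})$.

**Example 2 (Pathwise differentiability does not give the growth criterion).** In [1], Assumption 2(ii) is called both pathwise and Hadamard differentiability. We used it only in Lemma 1. Suppose it is weakened to differentiability along regular parametric paths. Then the growth criterion fails for every $p>2$, even with its original moment hypothesis.

*Encoder.* Let $P$ be uniform on $\mathcal X=[0,1]$. Choose an integer $k$ such that $\beta=(k-1)/2$ satisfies $\beta(1-2/p)>1$. Partition $\mathcal X$ into intervals $I_1,\dots,I_k$ of equal length, and set
$$c_j(R)=\sum_xR(\{x\})^j,\qquad D(R)=\sum_{i=1}^k(kR(I_i)-1)^2.$$
Take a smooth $\eta:\mathbb R\to[0,1]$ with $\eta(0)=1$ that vanishes outside $(-\frac12,\frac12)$. Put $\phi=0$ at atomless laws, and otherwise
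$$\phi=c_2^{-\beta/p}\;\eta(1-c_2^2/c_3)\;\eta(D/c_2^2).$$

By Cauchy–Schwarz, $c_2^2/c_3\le c_1$. So $\phi$ vanishes on a total-variation neighborhood of each atomless law. Near any other law it is a smooth function of $U(R)=(c_2,c_3,R(I_1),\dots,R(I_k))$. Each coordinate of $U$ has the form $\int f\,dR^{\otimes j}$ with $f$ bounded. Hence $\phi$ is everywhere Fréchet differentiable in total variation with a bounded influence function, and so it is pathwise differentiable.

*Assumption 2(iii) when $R$ has an atom.* The coordinates of $U(R_m)$ are V-statistics with bounded kernels. By Hoeffding's projection [13], $U(R_m)-U(R)$ equals the sample mean of its influence function up to $O(1/m)$ in $L^2$. Bounded differences gives $\mathbb P(\|U(R_m)-U(R)\|>t)\le Ce^{-cmt^2}$, and hence a fourth moment of order $m^{-2}$.

On the event that $U(R_m)$ lies in a small fixed ball about $U(R)$, the Taylor remainder of $\phi$ is therefore $O(1/m)$ in $L^2$. The complementary event has exponentially small probability, and $0\le\phi(R_m)\le m^{\beta/p}$ always, since $c_2(R_m)\ge1/m$. Thus $r_m\to0$ in $L^2$.

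*Assumption 2(iii) when $R$ is atomless.* The sample points are almost surely distinct. So at $R_m$ we have $c_2=1/m$ and $c_3=1/m^2$, and $D/c_2^2$ is an integer. Therefore
$$\phi(R_m)=m^{\beta/p}\,\mathbf 1_{H_m},$$
where $H_m$ is the event that every $I_i$ receives exactly $m/k$ points. This event is empty unless $k$ divides $m$. When it does, the AM–GM inequality and Stirling's formula give
$$\mathbb P(H_m)\le\frac{m!}{((m/k)!)^k\,k^m}\sim k^{k/2}(2\pi m)^{-\beta},$$
with equality in the first relation for $R=P$. Thus $\mathbb Er_m^2=O(m^{1+2\beta/p-\beta})\to0$, with $\psi_R=0$.

*Generator and divergence.* Let $\mathcal G(\theta)$ have density $1+u(\theta)\operatorname{sgn}(x-\frac12)$, where $u(\theta)=(|\theta|^p/(1+|\theta|^p))^{1/2}$. Here $\mu=0$ and $u(\theta)=o(|\theta|)$, so Assumption 3 holds with $Q_0=P$ and $A=0$.

Writing $F_Q$ for the distribution function of $Q$, set
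$$\mathcal L(R,Q)=w(Q)\int_0^1(F_R-F_Q)^2\,dx,\qquad w(Q)=\frac1{1-(1-2F_Q(\frac12))^2},$$
with $w(Q)=1$ when the denominator vanishes. Assumption 4 holds because $\mathcal L(R,\cdot)$ is smooth near $Q_0$, $w\ge1$, and $L^2$ convergence of distribution functions implies weak convergence.

*Conclusion.* Direct integration gives $\ell(\theta)=u^2/(12(1-u^2))=|\theta|^p/12$, so the growth bound holds. The moments $\mathbb E|\phi(P_m)|^p=m^\beta\,\mathbb P(H_m)$ are bounded. However, $\widehat\ell_m=m^\beta\mathbf 1_{H_m}/12$ tends to zero in probability, while its mean has a positive limit along multiples of $k$. The sequence is therefore not uniformly integrable.
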